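# Ano at Its Exact Rate: Sharp Non-Convex Convergence Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Ano (Kegreisz, 2025) moves each coordinate along the sign of its momentum, by a distance set by the current stochastic gradient. Its known guarantee is $\min_k\mathbb E\|\nabla f(x_k)\|^2=O(K^{-1/4}\log K)$, which amounts to $\tilde O(\delta^{-8})$ iterations for a $\delta$-stationary point. We show that the same recursion, with different hyperparameters, needs only $O(\delta^{-6})$ iterations under a second-moment bound and $O(\delta^{-16/3})$ when stochastic gradients are bounded. In the latter case $\mathbb E\min_k\|\nabla f(x_k)\|^2=O(K^{-3/8})$. In general, with $p\in[2,\infty]$ bounded moments, the gradient norm decays as $K^{-(3p-2)/(16p-8)}$. A lower bound shows that this exponent is exact over all constant learning rates, all stabilizers and all $\beta_1,\beta_2\in[3/4,1)$.

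## 1 Introduction

Sign-based methods such as Signum and Lion take steps of a fixed length and reach an expected gradient norm of order $K^{-1/4}$. In Ano, the length of a step depends on the sampled gradient. Theorem 1 of Kegreisz (2025) bounds the *squared* gradient norm by $O(K^{-1/4}\log K)$, so its exponent for the norm is $1/8$. That theorem is stated for bounded true gradients and bounded variance. Through its Lemma 1, the proof also uses an almost-sure bound on the stochastic gradients.

The exponent is small because the noise can make a coordinate fast when its direction is wrong and slow when it is right. The existing proof bounds the adaptive denominator by constants. We use the dynamics of the denominator to limit how far these two speeds can differ.

This paper makes three contributions.

- **A faster rate.** We raise the exponent from $1/8$ to $\kappa_p=(3p-2)/(16p-8)$. This is $1/6$ under the assumptions stated by Kegreisz (2025), and $3/16$ under those used in its proof.
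- **A stronger form of the original bound.** The same run satisfies the original mean-square guarantee without the logarithm and without bounded stochastic gradients. If the noise persists, the exponent for the norm rises to $1/4$.
- **A matching lower bound.** No constant hyperparameters with $\beta_1,\beta_2\ge3/4$ beat $\kappa_p$, even in dimension five.

## 2 Related Work

**Sign-based methods.** Bernstein et al. (2018) analysed Signum. Sun et al. (2023), Dong et al. (2024) and Jiang et al. (2025) prove $K^{-1/4}$ rates in the $\ell_1$ norm for Signum or Lion without growing batches. We use their descent inequality and the decomposition of the momentum error found in Cutkosky and Mehta (2020). These analyses rely on a deterministic step length.

**Adaptive methods.** Ano's second moment derives from Yogi (Zaheer et al., 2018). Telescoping the logarithm of the second moment is a standard device (Défossez et al., 2022). Li and Orabona (2019) study denominators that omit the current gradient, and Crawshaw and Liu (2025) prove lower bounds for them. Kim (2026) shows that second-moment memory can slow Adam down, an effect related to our Lemma 9.

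**Lower bounds.** Counterexamples built on rare large gradients go back to Reddi et al. (2018), and Lemma 6 adapts that idea. Tao et al. (2026) prove a fixed-dimensional lower bound for Signum over all constant hyperparameters, with one instance per regime. We follow the same plan with different instances. Ours climb by varying their speed, in the spirit of transport by state-dependent diffusion (Büttiker, 1987).

**Discussion.** To our knowledge, the theorem of Kegreisz (2025) is the best previous guarantee for Ano, and no lower bound specific to Ano was known.

## 3 Algorithm

We study the recursion for which Kegreisz (2025, Appendix C) proves convergence. Starting from $m_0=v_0=0$, with all operations coordinatewise,

$$
\begin{aligned}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,\\
v_k&=\beta_2v_{k-1}-(1-\beta_2)\operatorname{sign}(v_{k-1}-g_k^2)\,g_k^2,\\
x_{k+1}&=x_k-\eta\,w_k\operatorname{sign}(m_k),\qquad w_k=\frac{|g_k|}{\sqrt{v_{k-1}}+\varepsilon}.
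\end{aligned}\tag{1}
$$

We call $w_k$ the *speed*.

**Hyperparameters.** Given a horizon $K\ge2$, any $\eta_0>0$, and $p,G$ from Assumption 3 below, we take

$$
\eta=\eta_0K^{-3/4},\quad 1-\beta_1=\frac1{\lceil\sqrt K\rceil},\quad 1-\beta_2=\tfrac18K^{-1/(8-4/p)},\quad \varepsilon=G(1-\beta_2)^{1-1/p}.\tag{2}
$$

The first two choices have the same orders as the original schedule at time $K$. The gain comes from the last two.

## 4 Analysis

Write $\mathbb E_{k-1}$ for expectation given the history before $g_k$ is drawn.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth, and $f(x_1)-\inf f\le\Delta$.

**Assumption 2.** $\mathbb E_{k-1}g_k=\nabla f(x_k)$.

**Assumption 3.** For some $p\in[2,\infty]$ and all $k,i$, we have $\mathbb E_{k-1}|g_{k,i}|^p\le G^p$. For $p=\infty$ this means $|g_{k,i}|\le G$.

A coordinatewise gradient bound $G_0$ and variance bound $\sigma^2$ give Assumption 3 with $p=2$ and $G^2=G_0^2+\sigma^2$.

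**Main results.** Let $\kappa_p=(3p-2)/(16p-8)$, with $\kappa_\infty=3/16$.

**Theorem 1 (Convergence).** *Under Assumptions 1–3, run (1) with (2), and put $\Lambda=\Delta/\eta_0+d^{3/2}L\eta_0+dG$. There is an absolute constant $C$ for which the following hold.*

*(a) The iterates satisfy*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|_1\le C\Lambda K^{-\kappa_p}.$$
*If $p\ge4$, then also $\mathbb E\min_{k\le K}\|\nabla f(x_k)\|_1^2\le C\Lambda^2K^{-2\kappa_p}$.*

*(b) $\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|_2^2\le CG\Lambda K^{-1/4}$.*

*(c) If $\mathbb E_{k-1}|g_{k,i}|\ge\nu>0$ for all $k,i$, then $\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|_1\le C(G/\nu)\Lambda K^{-1/4}$.*

**Theorem 2 (Lower bound).** *Fix $p\in[2,\infty]$ and $\zeta>0$, and let $K\ge K_0(p,\zeta)$. For all $\eta,\varepsilon>0$ and $\beta_1,\beta_2\in[3/4,1)$, there is a problem satisfying Assumptions 1–3 with $d=5$, $L=5$, $G=1$ and $\Delta=3/2$ on which (1) satisfies*
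$$\mathbb P\Big(\min_{k\le K}\|\nabla f(x_k)\|_2\ge K^{-\kappa_p-\zeta}\Big)\ge\frac12 .$$
*The law of the stochastic gradient depends only on the query point.*

**Proof sketch.** Let $\gamma=1-\beta_2$. A single step can have speed polynomial in $K$, but our choice of $\varepsilon$ keeps the average speed over a momentum window bounded. The speed-weighted gradient norm is therefore $O(K^{-1/4})$.

To remove the weight, consider a coordinate with gradient $\delta$. While $v\le\varepsilon^2$, its mean speed is at least of order $\delta/\varepsilon$. Keeping $v$ above $\varepsilon^2$ requires an average speed at least of order $\sqrt\gamma$. Hence $\delta\min(\sqrt\gamma,\delta/\varepsilon)\lesssim K^{-1/4}$, and (2) balances the two terms.

For the lower bound, one coordinate descends at this minimal speed. Other coordinates restore the objective value by moving quickly whenever their momentum points uphill. Appendices A and B contain the proofs.

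**Discussion.** The table compares orders in $K$ and in the target accuracy $\delta$.

| Quantity | Kegreisz (2025) | Theorem 1, $p=2$ | Theorem 1, $p=\infty$ |
|---|---|---|---|
| $\min_k\mathbb E\lVert\nabla f\rVert^2$ | $K^{-1/4}\log K$ | $K^{-1/4}$ | $K^{-1/4}$ |
| $\mathbb E\min_k\lVert\nabla f\rVert^2$ | $K^{-1/4}\log K$ | $K^{-1/4}$ | $K^{-3/8}$ |
| $\min_k\mathbb E\lVert\nabla f\rVert$ | $K^{-1/8}\sqrt{\log K}$ | $K^{-1/6}$ | $K^{-3/16}$ |
| Iterations for $\mathbb E\lVert\nabla f\rVert\le\delta$ | $\tilde O(\delta^{-8})$ | $\delta^{-6}$ | $\delta^{-16/3}$ |

The change of schedule is necessary. With the original decaying learning rate, no choice of $\eta,\beta_2,\varepsilon$ improves the exponent $1/8$ (Remark 1). Part (c) applies, for example, when independent Gaussian noise is added to the gradients, and it gives the exponent known for Signum and Lion. By Theorem 2, that exponent is out of reach without some such condition.

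## 5 Limitations and Discussion

Our hyperparameters use $K$, $p$ and $G$, whereas the original schedule does not. For $\min_k\mathbb E\|\nabla f(x_k)\|^2$ we remove a logarithm and an assumption, but we do not improve the exponent. The polynomial gains concern the other three rows of the table.

Like the original theorem, our results treat the denominator $\sqrt{v_{k-1}}+\varepsilon$ without weight decay. Ano's pseudocode uses a bias-corrected $v_k$ instead. Theorem 2 does not cover arbitrary time-varying hyperparameters. It also excludes small $\beta_1$: at $\beta_1=0$ the method is preconditioned SGD.

## 6 Conclusion

Coupling the stabilizer to the second-moment memory improves Ano's complexity polynomially. The resulting exponent $(3p-2)/(16p-8)$ is the best attainable with constant hyperparameters and $\beta_1,\beta_2\ge3/4$. The exact exponent for the bias-corrected update remains open.

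## Appendix A. Convergence Proof

### A.1 Notation

In both appendices, $\beta=\beta_1$, $\alpha=1-\beta_1$ and $\gamma=1-\beta_2$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants. We write $\mu_k=\nabla f(x_k)$ and $\xi_k=g_k-\mu_k$, so $|\mu_{k,i}|\le G$. The coordinate index is dropped in scalar statements.

In this appendix, $N=1/\alpha$, $q=\min(p,4)$, $r=q/2$ and $R=\Lambda K^{-1/4}$. From (2),
$$\gamma\le\tfrac18,\qquad\gamma^{-3}\lesssim N,\qquad\gamma^{2-1/p}\asymp K^{-1/4},\qquad 1\le G/\varepsilon\le1/\gamma.$$

For martingale differences $d_j$ and $2\le q\le4$, the inequalities of Doob, Burkholder and Minkowski give
$$\Big\|\max_k\Big|\sum_{j\le k}d_j\Big|\Big\|_{L^q}\lesssim\Big(\sum_j\|d_j\|_{L^q}^2\Big)^{1/2}.\tag{3}$$

### A.2 Preliminary lemma

**Lemma 1 (Bounds on $v_k$).** *If $\gamma\le1/4$, then $v_k\ge0$ and*
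$$(1-3\gamma)v_{k-1}+\gamma g_k^2\le v_k\le(1-\gamma)v_{k-1}+\gamma g_k^2 .$$

*Proof.* The upper bound is immediate, and it is an equality when $g_k^2>v_{k-1}$. Otherwise $v_k\ge(1-\gamma)v_{k-1}-\gamma g_k^2\ge(1-3\gamma)v_{k-1}+\gamma g_k^2$. Nonnegativity follows by induction. ∎

### A.3 Auxiliary quantities

Define
$$V_k=v_k+\varepsilon^2,\quad H_k=\log\frac{V_k}{\varepsilon^2},\quad\rho_k=\frac{v_{k-1}}{V_{k-1}},\quad\omega_k=\frac{|g_k|}{\sqrt{V_{k-1}}},\quad D_k=\sqrt{v_{k-1}}+\varepsilon.$$
Then $H_k\ge0=H_0$ and $w_k\le\omega_k\le\sqrt2w_k$. Lemma 1 gives
$$(1-3\gamma)(1+\gamma\omega_k^2)\le V_k/V_{k-1}\le1-\gamma\rho_k+\gamma\omega_k^2.\tag{4}$$
By Lemma 1, Minkowski's inequality, and $\log(1+t^2)\le t$ for $t\ge0$,
$$\|\sqrt{v_k}\|_{L^q}\le G,\qquad\|H_k\|_{L^q}\le1/\gamma,\qquad\|w_k\|_{L^q}\le1/\gamma.\tag{5}$$

Split $\{1,\dots,K\}$ into consecutive windows $I_1,I_2,\dots$ of length $N$, the last possibly shorter. Put $W_b=\sum_{k\in I_b}w_k\in\mathbb R^d$.

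### A.4 Bound on the speed

**Lemma 2.** *For every window $b$ and coordinate $i$, $\|W_{b,i}\|_{L^q}\lesssim N$.*

*Proof.* Let $t$ be the last index of the window, and let $M=\varepsilon/\gamma=G\gamma^{-1/p}$. Every step is of at least one of three kinds.

*Steps with $\gamma\omega_k^2\le1$.* By (4), $\log(1+\gamma\omega_k^2)\le H_k-H_{k-1}+4\gamma$ at every step. These nonnegative logarithms therefore sum to at most $H_t+4\gamma N$ over the window. At the steps in question,
$$w_k\le1+\omega_k^2\le1+(2/\gamma)\log(1+\gamma\omega_k^2).$$
Their total is at most $9N+2H_t/\gamma$, whose $L^q$ norm is $\lesssim N+\gamma^{-2}\lesssim N$.

*Steps with $\gamma\omega_k^2>1$ and $|g_k|\le M$.* Let $Q_k=V_k^{-1/2}\in(0,1/\varepsilon]$. At such a step (4) gives $V_k\ge\frac54V_{k-1}$, so
$$w_k\le MQ_{k-1}\le10M(Q_{k-1}-Q_k).$$
At any step, $Q$ increases by at most $((1-3\gamma)^{-1/2}-1)/\varepsilon\le3\gamma/\varepsilon$. Its decreases within the window thus total at most $(1+3\gamma N)/\varepsilon$. These steps contribute at most $10/\gamma+30N$.

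*Steps with $|g_k|>M$.* There are none if $p=\infty$. Otherwise their speed is at most $z_k=|g_k|\mathbf 1\{|g_k|>M\}/\varepsilon$. We have
$$\mathbb E_{k-1}z_k\le G^pM^{1-p}/\varepsilon=1,\qquad\|z_k\|_{L^q}\le1/\gamma.$$
Applying (3) to $z_k-\mathbb E_{k-1}z_k$ gives $\|\sum_{I_b}z_k\|_{L^q}\lesssim N+\sqrt N/\gamma\lesssim N$. ∎

In particular, $\|W_b\|_2$ has $L^q$ norm $\lesssim\sqrt dN$.

### A.5 Bound on the momentum error

**Lemma 3.** *Let $E_{b,i}=\max_{k\in I_b}|m_{k,i}-\mu_{k,i}|$. Then*
$$\|E_{b,i}\|_{L^q}\lesssim G/\sqrt N+\sqrt dL\eta N+Ge^{-b}.$$

*Proof.* Unrolling the momentum gives
$$m_k-\mu_k=\alpha\sum_{j\le k}\beta^{k-j}\xi_j+\alpha\sum_{j\le k}\beta^{k-j}(\mu_j-\mu_k)-\beta^k\mu_k .$$
Let $k\in I_b$. The last term is at most $Ge^{1-b}$ in absolute value.

The first term equals $\beta^{k-bN}$ times the martingale $\alpha\sum_{j\le k}\beta^{bN-j}\xi_j$, and $\beta^{k-bN}\le\beta^{1-N}\le e$. By (3), its maximum over the window has $L^q$ norm $\lesssim G\sqrt\alpha$.

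For the second term, smoothness gives $|\mu_{j,i}-\mu_{k,i}|\le L\eta\sum_{s=\lceil j/N\rceil}^b\|W_s\|_2$. Window $s$ receives total weight $\alpha\sum_{j\le\min(k,sN)}\beta^{k-j}\le e^{s+1-b}$. The term is therefore at most $L\eta\sum_{s\le b}e^{s+1-b}\|W_s\|_2$, and Lemma 2 applies. ∎

### A.6 Bound on the weighted gradient

**Lemma 4.** *The variable $Z=\frac1K\sum_{k,i}w_{k,i}|\mu_{k,i}|$ satisfies $\|Z\|_{L^r}\lesssim R$.*

*Proof.* All real $\mu,m$ satisfy $\mu\operatorname{sign}(m)\ge|\mu|-2|m-\mu|$. Insert this in the descent inequality
$$f(x_{k+1})\le f(x_k)-\eta\sum_iw_{k,i}\mu_{k,i}\operatorname{sign}(m_{k,i})+\tfrac12L\eta^2\|w_k\|_2^2$$
and sum over $k$. On every sample path,
$$Z\le\frac\Delta{\eta K}+\frac2K\sum_{b,i}W_{b,i}E_{b,i}+\frac{L\eta}{2K}\sum_b\|W_b\|_2^2 .$$
There are at most $2K/N$ windows. Hölder's inequality and Lemmas 2 and 3 give
$$\|Z\|_{L^r}\lesssim\frac\Delta{\eta K}+\frac{dG}{\sqrt N}+d^{3/2}L\eta N+\frac{dGN}K\lesssim R.\qquad∎$$

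### A.7 Proof of Theorem 1

**Part (a).** We write $|\mu_k|=\rho_k|\mu_k|+(1-\rho_k)|\mu_k|$ and bound the two parts separately.

The upper bound in (4) gives
$$H_k-H_{k-1}\le\log(1-\gamma\rho_k)+\log\Big(1+\frac{\gamma\omega_k^2}{1-\gamma}\Big)\le-\gamma\rho_k+2\sqrt\gamma\,w_k .$$
Multiply by $|\mu_k|/\gamma$ and sum by parts, using $H_0=0$ and $H_K\ge0$. Since $\|\mu_{k+1}-\mu_k\|_2\le L\eta\|w_k\|_2$,
$$\frac1K\sum_{k,i}\rho_{k,i}|\mu_{k,i}|\le\frac{2Z}{\sqrt\gamma}+\frac{L\eta}{\gamma K}\sum_{k<K}\|H_k\|_2\|w_k\|_2 .\tag{6}$$
By (5), the last term has $L^r$ norm at most $dL\eta\gamma^{-3}\lesssim R$. So the left side of (6) has $L^r$ norm $\lesssim R/\sqrt\gamma$.

Next, $1-\rho_k=\varepsilon^2/V_{k-1}\le\sqrt2\varepsilon/D_k$ and $\mathbb E_{k-1}w_k\ge|\mu_k|/D_k$. Hence $(1-\rho_k)\mu_k^2\le\sqrt2\varepsilon\,\mathbb E_{k-1}[w_k|\mu_k|]$. By Cauchy–Schwarz,
$$\mathbb E\Big(\frac1K\sum_{k,i}(1-\rho_{k,i})|\mu_{k,i}|\Big)^2\le\sqrt2\,d\varepsilon\,\mathbb EZ\lesssim R^2/\gamma,$$
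where we used $d\varepsilon\le\Lambda\gamma^{1-1/p}\asymp R/\gamma$.

Adding the two parts,
$$\Big\|\frac1K\sum_k\|\mu_k\|_1\Big\|_{L^r}\lesssim\frac R{\sqrt\gamma}\asymp\Lambda K^{-\kappa_p}.$$
Both claims follow, since $r\ge1$ always and $r=2$ when $p\ge4$.

**Parts (b) and (c).** For $j\in\{1,2\}$, put
$$X_j=\frac1K\sum_{k,i}\mathbb E|\mu_{k,i}|^j,\qquad Y_j=\frac1K\sum_{k,i}\mathbb E\frac{|\mu_{k,i}|^j}{D_{k,i}},\qquad U_k=\sqrt{v_k+G^2}.$$
Lemma 1 and concavity of the square root give
$$\mathbb E_{k-1}U_k\le U_{k-1}+\frac{\gamma(2G^2-U_{k-1}^2)}{2U_{k-1}}\le(1-\gamma/2)U_{k-1}+\gamma G.$$
Thus $U_{k-1}\le2G+(2/\gamma)\mathbb E_{k-1}[U_{k-1}-U_k]$. Multiply by $|\mu_k|^j$, take expectations, and sum by parts with the sequence $U_k-G\in[0,\sqrt{v_k}]$. Using $D_k\le\sqrt2U_{k-1}$ and then (5),
$$\frac1K\sum_{k,i}\mathbb E\big[|\mu_{k,i}|^jD_{k,i}\big]\lesssim GX_j+\frac{G^{j-1}L\eta}{\gamma K}\sum_k\mathbb E\big[\|\sqrt{v_k}\|_2\|w_k\|_2\big]\lesssim GX_j+G^jR.$$
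Cauchy–Schwarz now yields $X_j^2\lesssim Y_j(GX_j+G^jR)$.

Since $Y_2\le\mathbb EZ\lesssim R$, we obtain $X_2\lesssim GR$, which is (b). Under the hypothesis of (c), $Y_1\le\mathbb EZ/\nu$ and $\nu\le G$, so $X_1\lesssim GR/\nu$. ∎

## Appendix B. Lower-Bound Proof

### B.1 Notation

Throughout, $K$ is sufficiently large, and every $o(\cdot)$ is uniform in the hyperparameters. Put
$$\ell=\lceil\log K\rceil,\quad\lambda=\lceil K^{\min(\zeta/10,\,1/1000)}\rceil,\quad J=\eta/\varepsilon,\quad B=\max(1,J),\quad r_k=\sqrt{\min(1,\gamma k)}.$$
Step $k$ has length at most $J|g_k|$. Define $\gamma_0$ and $\delta$ by
$$\gamma_0^{2-1/p}=K^{-1/4}\lambda^{-11},\qquad\delta=\gamma_0^{3/2-1/p}.$$
Then
$$K^{-\kappa_p}\lambda^{-9}\le\delta\le K^{-1/6},\qquad\delta\le\gamma_0\le\delta^{2/3},\qquad\gamma_0\ge K^{-1/6}\lambda^{-8}.$$
It suffices to keep the gradient norm at least $\delta$. We call an event *negligible* if its probability is at most $K^Ce^{-c\ell^2}$.

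### B.2 Reduction to scalar problems

A *component* consists of a function and an oracle. The function $h:\mathbb R\to\mathbb R$ has $h(0)=0$, $|h'|\le1$ and a 1-Lipschitz derivative, and need not be bounded below. The oracle satisfies Assumptions 2 and 3 with $G=1$, has finitely many outcomes per step, and may depend on the history. Each component runs (1) from $0$.

**Lemma 5.** *Take at most three independent components, one of which is linear with slope at least $\delta$. Suppose that, with probability at least $1/2$, the sum of their values is at least $-B$ at all iterates $k\le K$. Then the conclusion of Theorem 2 holds.*

*Proof.* Pad with zero components to get three. Add a fourth coordinate carrying the even function $\psi$ with $\psi(0)=0$ and $\psi'(s)=\min\{s,1,(J-s)_+\}$ for $s\ge0$. Its oracle returns a uniform sign at step 1 and zero afterwards. This coordinate jumps to $\pm J$ and stays there. At that point $\psi'=0$ and $\psi\ge B-1$.

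Let $F$ be the sum of the four functions. Set $f=\Phi\circ F$, where $\Phi(0)=0$ and $\Phi'(t)=\min\{1,(t+2)_+\}$. Then $f(0)=0$, $f\ge-3/2$ and $|\partial_if|\le1$. Since $\|\nabla F\|_2\le2$, the function $f$ is 5-smooth. Wherever $F\ge-1$, we have $\nabla f=\nabla F$, so the component oracles are valid and $\|\nabla f\|_2\ge\delta$. On the assumed event this holds at every iterate.

It remains to remove the dependence on the history. The histories of length at most $K$ form a finite tree. Add a fifth coordinate on which $f$ does not depend. Working down the tree, split each outcome in two, with fifth gradient entry $2a$ or $-a$ and conditional probabilities $1/3$ and $2/3$. Choose $a\in(0,1/2)$ separately for each split.

For all but finitely many $a$, both new momenta are nonzero, and the two new fifth coordinates differ from each other and from all those assigned earlier. The query point then identifies the history. At the points of the tree with $F\ge-1$, use the corresponding law. Everywhere else, return $\nabla f$. ∎

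**Remark 1 (The original schedule).** Consider $\eta_k=\eta(k+2)^{-3/4}$ and $\beta_{1,k}=1-(k+1)^{-1/2}$. The construction above still applies with $J=\eta_1/\varepsilon$. A noise-free linear component of slope $s$ loses at most $s^2\sum_{k\le K}\eta_k/\varepsilon\lesssim s^2JK^{1/4}$. Taking $s^2=cK^{-1/4}$ gives $\min_k\|\nabla f(x_k)\|_2^2\ge cK^{-1/4}$ surely, for all $\eta,\varepsilon>0$ and $\beta_2\in[1/2,1)$.

### B.3 Short momentum memory

**Lemma 6.** *There is a linear component of slope $s=c\alpha^4$ whose value stays at least $-J$ with probability at least $1/2$.*

*Proof.* Let $a=\alpha/4$, and let the $g_k\in\{a,-1\}$ be independent with mean $s$. Then $\mathbb P(g_k=-1)\asymp\alpha$, and $m_k\le a$ always. If $g_k=-1$, then $m_k\le a-\alpha<0$ and $m_{k+1}\le a-\beta\alpha<0$. Consequently
$$-|g_k|\operatorname{sign}(m_k)\ge-g_k+2a\,\mathbf 1\{g_{k-1}=-1,\ g_k=a\}.$$

Put $\bar u_k=\eta/(r_k+\varepsilon)\le J$. For $k\ge2$, Lemma 1 gives $\bar u_k\le\eta/D_k\lesssim\bar u_k/\alpha$. Let $X_j$ be the displacement over steps $2j$ and $2j+1$. Then $|X_j|\lesssim\bar u_{2j}/\alpha$. If $s/\alpha^4$ is a small enough constant, then
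$$\mathbb E_{2j-1}X_j\ge(c\alpha^2-Cs/\alpha)\bar u_{2j}\gtrsim\alpha^2\bar u_{2j}.$$

By Hoeffding's lemma, $\exp(-c'\alpha^4J^{-1}\sum_{i\le j}X_i)$ is a supermartingale for a small absolute $c'$. By the maximal inequality, the partial sums ever fall below $-J/(2s)$ with probability at most $\exp(-c'\alpha^4/(2s))$. This is at most $1/2$ for small $s/\alpha^4$. At any time, at most two steps are unpaired, and they lose at most $2sJ\le J/2$. ∎

If $\alpha\ge\delta^{1/5}$, then $s\ge\delta$ and Theorem 2 follows. **From now on, assume $\alpha<\delta^{1/5}$.** Set
$$(\theta,\gamma_1)=\begin{cases}(\delta,\ \lambda^{-2})&\text{if }\alpha\ge\delta^{3/2},\\(K^{-1/4}\lambda^{-6},\ \gamma_0)&\text{if }\alpha<\delta^{3/2}.\end{cases}$$
In both cases $\theta\le\delta$ and $\gamma_0\le\gamma_1\le\lambda^{-2}$.

### B.4 Fast and slow blocks

Each remaining oracle first chooses a magnitude $a_k\ge|h'(y_k)|$, where $y_k$ is the iterate. It then returns $\pm a_k$ with mean $h'(y_k)$. The magnitudes alone determine $v_k$ and the step lengths. We arrange them in blocks of $n$ steps, using one of two designs.

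**Burst design.** This is used if $\gamma\ge\gamma_1$ and $\varepsilon\le\lambda^{-4}\gamma^{1-1/p}$. Set
$$b=\lambda^{-2},\qquad n=3\lceil\ell^2/\gamma\rceil,\qquad H=b\gamma^{-1/p},\qquad u_k=\frac{\eta H}{n(\delta+\varepsilon)}.$$
A slow block has all magnitudes equal to $b$. A fast block has magnitude $\delta$ in its first two thirds and $b$ in its last third, with one exception. In the middle third, each step has magnitude $H$ with probability $\gamma$, until this has happened once. Assumption 3 holds because $\delta^p+\gamma H^p\le1$ for finite $p$, and $H=b$ for $p=\infty$.

**Periodic design.** This is used otherwise. Set
$$b=\lambda^{-7},\qquad n=\lambda^2,\qquad u_k=\frac{\eta b}{br_k+\varepsilon}.$$
A fast block is $(b,\dots,b)$, and a slow block is $(\lambda b,\delta,\dots,\delta)$.

In both designs $n\lesssim\ell^2/\gamma_1$, and the parameter choices give
$$n\le K^{1/5},\qquad\alpha n\le1/\lambda,\qquad\delta\sqrt n\le b,\qquad\theta\lambda^2n=o(1).\tag{7}$$
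Moreover, $u_k\le J$, the sequence $u_k$ is nonincreasing, and $\sqrt k\,u_k$ is nondecreasing. Hence $\sum_{j\le k}u_j\le2ku_k$. The *length* of a block is the sum of $\eta w_j$ over its steps.

**Lemma 7.** *Suppose the magnitudes are at most $\delta$ up to a time $k_0\ge0$ divisible by $n$, and are then given by adaptively chosen blocks. Then (i) holds always, and (ii)–(iv) hold up to time $K$ outside a negligible event.*

*(i) In each block, $nb^2/3\le\sum a_j^2\le2nb^2$.*

*(ii) A fast block ending at time $k$ has length $\gtrsim nu_k$.*

*(iii) A slow block ending at time $k$, unless it is the first block, has length $\lesssim nu_{k-k_0}/\lambda$.*

*(iv) Let $M_k=\sum_{j\le k}\beta^{k-j}\xi_j$ and $\sigma_k=b\sqrt{\min(k,1/\alpha)}$. For $k\ge n$, we have $|M_k|\le\ell\sigma_k$. The terms of $M_k$ from the current block sum to at most $\ell b\sqrt n$ in absolute value.*

*Proof.* Part (i) follows from $H^2\le nb^2$ and (7).

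Consider the burst design. We always have $v\le H^2\le K$. By Lemma 1, after the first third of a fast block, $v\le\delta^2+Ke^{-\ell^2}\le2\delta^2$ until the magnitude $H$ occurs. It fails to occur with probability at most $e^{-\ell^2}$. That single step has length $\gtrsim\eta H/(\delta+\varepsilon)$, which proves (ii).

Every block ends with at least $1/\gamma$ magnitudes equal to $b$. Thus $v\gtrsim b^2$ throughout a following slow block, whose length is then $\lesssim\eta n$. Since $\delta=\sqrt{\gamma_0}\,\gamma_0^{1-1/p}\le\lambda^{-4}\gamma^{1-1/p}$, we have $u_k/\eta\gtrsim\lambda^2/\ell^2\ge\lambda$. This proves (iii).

Now consider the periodic design. If $\gamma n>1$, then $\gamma>\lambda^{-2}\ge\gamma_1$, so $\varepsilon>\lambda^{-4}\gamma\ge\lambda b$. All denominators, and all the quantities $br_k+\varepsilon$, then lie in $[\varepsilon,2\varepsilon]$.

If $\gamma n\le1$, the geometric weights in Lemma 1 vary by a bounded factor within a block. By (i), $v\lesssim b^2r_k^2$ during a block ending at $k$, and $v\gtrsim b^2r_{k-k_0}^2$ unless that block is the first. In either case (ii) and (iii) follow, because the magnitudes sum to $nb$ in a fast block and to at most $2nb/\lambda$ in a slow one.

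For (iv), given the past and $a_j$, the variable $\xi_j$ is centred and lies in an interval of length $2a_j$. By (i) and $\alpha n\le1/\lambda$, we have $\sum_{j\le k}\beta^{2(k-j)}a_j^2\lesssim\sigma_k^2$ on every path. Hoeffding's lemma shows that $M_k$ is sub-Gaussian with parameter $\lesssim\sigma_k$. Its part in the current block likewise has parameter $\lesssim b\sqrt n$. A union bound finishes the proof. ∎

### B.5 Climbing on momentum noise

**Lemma 8.** *There is a component $h(y)=\theta y$ such that, with probability $1-o(1)$, for all $k\le K$,*
$$h(y_{k+1})\ge-C\theta ku_k/\lambda-o(B),\tag{8}$$
*and, whenever $\theta^2\min(k,1/\alpha)\le b^2/\ell^2$,*
$$h(y_{k+1})\ge c\,\theta ku_k/\sqrt\lambda-o(B).\tag{9}$$

*Proof.* Take $k_0=0$. Make the block after time $k$ fast exactly when $m_k/\alpha\le-\ell^2b\sqrt n$. By (7) and Lemma 7(iv), throughout such a block
$$m/\alpha\le-\tfrac12\ell^2b\sqrt n+\theta n+\ell b\sqrt n<0.$$
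So every step of a fast block goes uphill. The slow blocks begun by time $k$ have total length $\lesssim Jn+ku_k/\lambda$, which proves (8).

For $k\le\lambda^2n$, (9) follows from (8), since $\theta ku_k=o(B)$. For larger $k$ we use the following claim.

*Claim.* Let $\lambda^2n\le t\le K$ and $\theta^2\min(t,1/\alpha)\le b^2/\ell^2$. With probability $1-o(1/\ell)$, the fast blocks completed by time $t$ contain at least $t/\sqrt\lambda$ steps.

Choose a multiple $t_0$ of $n$ in $[t\lambda^{-1/3},2t\lambda^{-1/3}]$, and put $t_i=\ell^{4i}t_0$. The largest $I$ with $t_I\le t$ satisfies $I\asymp\log\lambda/\log\ell$.

Fix $1\le i\le I$, and condition on a history up to time $t_{i-1}$ with $|M_{t_{i-1}}|\le\ell\sigma_{t_{i-1}}$. At a block boundary $k\in[t_i/2,t_i)$,
$$m_k/\alpha=\theta\sum_{j\le k}\beta^{k-j}+\beta^{k-t_{i-1}}M_{t_{i-1}}+X,\qquad X=\sum_{t_{i-1}<j\le k}\beta^{k-j}\xi_j .$$
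The first term is at most $\sigma_k/\ell$. The second has absolute value at most $e^{-\alpha t_i/4}b\sqrt{t_i}/\ell\lesssim\sigma_k/\ell$.

The variable $X$ is centred. Given its magnitude, step $j$ has variance $a_j^2-\theta^2$, so Lemma 7(i) gives $\mathbb EX^2\asymp\sigma_k^2$. The sub-Gaussian estimate gives $\mathbb EX^4\lesssim\sigma_k^4$. By Hölder's inequality, $\mathbb EX_-=\frac12\mathbb E|X|\gtrsim\sigma_k$. The Paley–Zygmund inequality then gives $\mathbb P(X\le-c\sigma_k)\ge c$.

Since $\sigma_k\ge b\sqrt{\lambda n}$, each block starting in $[t_i/2,t_i)$ is fast with conditional probability at least $c$. So, with conditional probability at least $c/2$, a fraction at least $c/2$ of these blocks is fast. They then contain $\gtrsim t\lambda^{-1/3}$ steps, which exceeds $t/\sqrt\lambda$. Up to a negligible event, all $I$ trials fail with probability at most $(1-c/2)^I=o(1/\ell)$. This proves the claim.

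Apply the claim to the $O(\ell)$ admissible times $t=2^j\lambda^2n$. By Lemma 7(ii), the fast blocks completed by time $k$ have total length $\gtrsim ku_k/\sqrt\lambda$. Subtracting the length of the slow blocks gives (9). ∎

If $\alpha\ge\delta^{3/2}$, then $\theta=\delta$ and $\theta^2/\alpha\le\sqrt\delta\le b^2/\ell^2$. So (9) holds for all $k$, and Theorem 2 follows from Lemma 5. **From now on, assume $\alpha<\delta^{3/2}$.** Then $\theta=\lambda^5\delta\sqrt{\gamma_0}$ and $\gamma_1=\gamma_0$.

### B.6 A slowly descending component

**Lemma 9.** *There is a component $h(y)=\delta y$ that surely satisfies (8) for all $k\le K$.*

*Proof.* Let $P=\lfloor1/\max(\gamma,\gamma_0)\rfloor$. Use magnitude $\delta P\le1$ when $k\equiv1\pmod P$, and magnitude $\delta$ otherwise.

Among the last $\min(k,\lceil1/\gamma\rceil)$ steps, $\gtrsim\min(k,1/\gamma)/P$ have magnitude $\delta P$. Lemma 1 therefore gives $v_k\gtrsim\delta^2Pr_k^2$ for $k\ge1$.

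The first step loses at most $\delta^2PJ=o(B)$. Charge each later step of magnitude $\delta P$ to the $P$ preceding indices. The remaining loss up to time $k$ is then $\lesssim\sum_{j\le k}c_j$, where
$$c_j=\frac{\eta\delta^2}{\delta\sqrt P\,r_j+\varepsilon}$$
is nonincreasing in $j$.

In the burst design, the first $n$ terms total at most $\delta^2nJ=o(B)$. For $j>n$ we have $r_j=1$, so
$$c_j/u_j\le\delta^2n/H\lesssim\ell^2\lambda^2\delta\sqrt{\gamma_0}\le\theta/\lambda.$$

In the periodic design, either $\gamma<\gamma_0$ or $\varepsilon>\lambda^{-4}\gamma_0^{1-1/p}$. Either way, $\delta\sqrt P+\varepsilon\gtrsim\lambda^{-4}\delta/\sqrt{\gamma_0}$. Since $\delta\sqrt P\le\delta/\sqrt{\gamma_0}\le\sqrt\delta\le b$, the ratio $c_j/u_j$ is largest at $r_j=1$. Hence
$$\frac{c_j}{u_j}\le\delta^2\Big(\frac1{\delta\sqrt P+\varepsilon}+\frac1b\Big)\lesssim\lambda^4\delta\sqrt{\gamma_0}=\frac\theta\lambda .$$
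In both designs, (8) follows from $\sum_{j\le k}u_j\le2ku_k$. ∎

### B.7 Climbing on momentum lag

Let $\vartheta=K^{-1/4}$, so that $\theta\le\vartheta\le\delta$. Let $T$ be a multiple of $n$ in $[\lambda^{-3}\sqrt K,2\lambda^{-3}\sqrt K]$.

**Lemma 10.** *Suppose $\alpha T\le1/2$ and $u_K>\lambda^5K^{-3/4}$. There is a component such that, with probability $1-o(1)$, for all $k\le K$,*
$$h(y_{k+1})\ge c\,\vartheta ku_k\mathbf 1\{k\ge2T\}-o(B).$$

*Proof.* **Construction.** Phase $j\ge0$ consists of steps $jT+1,\dots,(j+1)T$. In phase 0 the oracle returns the exact gradient, which will be $-\vartheta$. The iterate ends that phase at a deterministic point $Z_0\in(0,\vartheta JT]$. Blocks start at $k_0=T$.

For $1\le i\le K/(2T)+2$, put $S_i=Tu_{2iT}$. Then $S_{i+1}\asymp S_i\gtrsim\lambda^2\vartheta$. By Lemma 7(ii), there is an absolute $c_0>0$ such that phase $2i-1$ has length at least $c_0S_i$ if all its blocks are fast. Define
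$$Z_i=Z_{i-1}+c_0S_i,\qquad A_1=Z_0,\qquad A_i=Z_{i-1}+S_i/\sqrt\lambda\quad(i\ge2).$$
On $[A_i,Z_i]$, let
$$h'(y)=\min\{\vartheta/4,\ -\vartheta+\operatorname{dist}(y,\{A_i,Z_i\})\},$$
and let $h'=-\vartheta$ elsewhere. In phase $2i-1$, a block is fast exactly when it starts at a point below $Z_i$. In phases $2,4,\dots$, all blocks are slow. We work outside the negligible event of Lemma 7.

**Length of a fast block.** All magnitudes are at least $\vartheta$, so $D_k\gtrsim\vartheta r_k+\varepsilon$ for $k>T$. In the periodic design, a fast block ending at $k$ therefore has length $\lesssim nu_k/\vartheta$. In the burst design it has length $\lesssim n^2(\delta/\vartheta)u_k$. By (7), both bounds are at most $K^{0.49}u_k\le Tu_k/\lambda$.

**Position.** Suppose the momentum has been negative so far, so that the iterate has only moved right. By induction on $i$, it has reached $Z_i$ by the end of phase $2i-1$. Indeed, it starts that phase at or beyond $Z_{i-1}$, and every block is fast until $Z_i$ is reached.

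Through the end of phase $2i$, it passes $Z_i$ by at most one fast block plus the slow blocks of two phases. By the previous paragraph and Lemma 7(iii), this distance is $\lesssim S_i/\lambda$. The iterate thus stays below $A_{i+1}$. Consequently, the true gradient equals $-\vartheta$ throughout the even phases. In the odd phases it is at most $\vartheta/4$.

**Sign of the momentum.** We show by induction that $m_k<0$. This is clear for $k\le T$. For $k>T$, let $\Sigma_e$ and $\Sigma_o$ be the sums of $\beta^{k-j}$ over the indices $j\le k$ in even and odd phases, respectively.

Pair each odd-phase index $j$ with $j-T$. Since $\beta^T\ge1/2$, this gives $\Sigma_o\le2\Sigma_e$. Therefore
$$m_k/\alpha\le-\vartheta\Sigma_e+\tfrac14\vartheta\Sigma_o+M_k\le-c\,\vartheta\min(k,1/\alpha)+\ell b\sqrt{\min(k,1/\alpha)}.$$
The right side is negative, because $\min(k,1/\alpha)\ge T$ and $\vartheta\sqrt T\ge\lambda^{-3/2}$, while $b\le\lambda^{-2}$.

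**Value.** On $[0,Z_0]$ we have $h\ge-\vartheta^2JT=-o(B)$. On $[A_i,Z_i]$ we have $h(y)\ge h(A_i)+\vartheta(y-A_i)/4-2\vartheta^2$. Hence $h(Z_i)-h(Z_{i-1})\gtrsim\vartheta S_i$.

On $[Z_0,Z_1]$, the function dips at most $2\vartheta^2$ below $h(Z_0)$. On $[Z_i,Z_{i+1}]$ with $i\ge1$, it dips at most $\vartheta S_{i+1}/\sqrt\lambda+2\vartheta^2=o(\vartheta S_i)$ below $h(Z_i)$.

Finally, for $k\ge2T$ and $i=\lfloor k/(2T)\rfloor$, we have $y_{k+1}\ge Z_i$ and $\sum_{j\le i}S_j\ge iTu_k\ge ku_k/4$. The lemma follows. ∎

### B.8 Proof of Theorem 2

Sections B.3 and B.5 settle the case $\alpha\ge\delta^{3/2}$. For $\alpha<\delta^{3/2}$, include the component of Lemma 9, which is linear with slope $\delta$. Since $2T\theta^2\le4\lambda^{-15}\le b^2/\ell^2$, inequality (9) applies whenever $\min(k,1/\alpha)\le2T$. Three cases remain.

1. **$u_K\le\lambda^5K^{-3/4}$.** The component of Lemma 9 loses at most $C\theta Ku_K/\lambda+o(B)\le C\lambda^{-2}+o(B)$. No other component is needed.

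2. **$u_K>\lambda^5K^{-3/4}$ and $\alpha T>1/2$.** Add the component of Lemma 8. Inequality (9) holds for every $k$, and its gain $c\theta ku_k/\sqrt\lambda$ exceeds the loss $C\theta ku_k/\lambda$.

3. **$u_K>\lambda^5K^{-3/4}$ and $\alpha T\le1/2$.** Add the components of Lemmas 8 and 10. For $k\le2T$, argue as in case 2, noting that the third component is at least $-o(B)$. For $k>2T$, its gain $c\vartheta ku_k$ exceeds the losses (8) of the other two.

In each case, with probability $1-o(1)$, the values sum to at least $-o(B)\ge-B$ at every iterate. Lemma 5 completes the proof. ∎
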